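# Covering the Integer Points of a Polytope Takes $d^{(1/2+o(1))d}$ Solved Systems in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq\mathbb R^d$ be a polytope defined by $m$ inequalities whose integer coefficients have absolute value at most $L$. R.-J. Jing and M. Moreno Maza describe $K\cap\mathbb Z^d$ as a union of *solved systems*, that is, linear systems whose integer points can be listed by back-substitution without dead ends. We show that the least number of systems in such a union is $d^{(1/2+o(1))d}$ in the worst case. The lower bound holds for a simplex with $L\le 2d^4$, whether or not the union is disjoint. The upper bound holds for all $m$ and $L$, with overlaps allowed. Again allowing overlaps, we compute a union of $d^{O(d)}$ solved systems within $d^{O(d)}(m\log 2L)^{O(1)}$ bit operations.

## 1 Introduction

Eliminating a variable over the integers is harder than over the reals, because the projection of the integer points of a polyhedron may have holes. In the Omega Test [17], W. Pugh isolates a region of the projection without holes, the *dark shadow*, and treats the rest by case distinction. In [10], R.-J. Jing and M. Moreno Maza develop this test into a procedure, IntegerSolve, which describes all the integer points. Its output is a list of systems $x=Pt+q$, $Mt\le v$, in which every integer solution of the constraints on the last variables extends to the preceding variable. We call such systems *solved*. Under a hypothesis on the dark shadows, the running time is polynomial in $m$ and $L$ for fixed $d$ [11].

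We ask how short such a list can be, regardless of how it is computed. The running example of [10] illustrates the difficulty. After normalization, it reads

$$3t_1-2t_2+t_3\le7,\quad -2t_1+2t_2-t_3\le12,\quad -4t_1+t_2+3t_3\le15,\quad t_2\ge25,$$

and it is split there into five systems. Let us reverse the order of the variables and add the inequalities

$$-10t_1+7t_2\le51,\qquad 13\le t_1\le19,$$

which hold at all its integer points. Every admissible $t_1$ now extends by $t_2=25$, and every admissible $(t_1,t_2)$ extends by $t_3=2t_2-2t_1-12$. Hence one system suffices. A lower bound must therefore account for all coordinates and all additional inequalities, chosen separately for each piece.

Our results, which concern bounded polyhedra, are the following.

1. For every large $d$, there is a simplex with $L\le2d^4$ and at least $d^{(1/2-o(1))d}$ integer points, in which every solved system has at most $(\log d)^{O(d)}$ points (Theorem 1). Thus, no algorithm meeting the specification of [10] runs in time $d^{o(d)}(mL)^{O(1)}$.
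2. The integer points of every polytope are a union of at most $d^{d/2}(\log 8d)^{O(d)}$ solved systems (Theorem 2). Hence the constant $1/2$ is sharp.
3. A union of $d^{O(d)}$ solved systems, each with at most $m+2d$ inequalities, can be computed within $d^{O(d)}(m\log2L)^{O(1)}$ bit operations (Theorem 3). No hypothesis on dark shadows is needed.

The specification of IntegerSolve [10, Definition 3] asks for a union, while the procedure itself returns a disjoint one. Our lower bound applies to both. Our upper bounds use overlapping pieces, and we do not know whether the same estimates hold for disjoint unions.

The closest earlier results concern generalized arithmetic progressions, which are images of integer boxes. Following T. Tao and V. Vu [22], S. L. Berg and M. Henk [4] find a progression inside a symmetric convex body that contains an $O(d)^{-d}$ fraction of its lattice points; see [21] for recent work on enclosing progressions. In the other direction, S. Lovett and O. Regev [15] intersect a random lattice with a ball. They show that a progression of rank $O(d)$, no larger than this set, contains only a $d^{-\Omega(d)}$ fraction of it. We also use random lattices. However, solved systems are much more general than boxes: one of them suffices for any non-empty subset of $\{0,1\}^d$, or for the integer points of any ball centered at the origin. M. Goemans and T. Rothvoss [8] cover the integer points of a polytope by integral parallelepipeds, whose number depends on $m$ and $L$ and which need not admit back-substitution.

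The lower bound rests on the fact that, in our simplex, the convex hull of a large piece would have a projection with more lattice points than the piece itself. A similar effect is familiar from the volume heuristics of lattice enumeration [7]. To prove it for arbitrary pieces, we use the reverse Minkowski theorem [18]. For the upper bound, we observe that the dark shadow is closely related to the operation on convex bodies behind W. Banaszczyk's vector balancing theorem [3].

Sect. 2 and 3 gather definitions and known results. Sect. 4, 5 and 6 prove the three theorems.

## 2 Solved Systems and Cells

We first restate the output format of [10] geometrically.

**Definition 1.** *Consider a system $x=Pt+q$, $Mt\le v$ with integer coefficients, where $t=(t_1,\dots,t_k)$ and the columns of $P$ are linearly independent. Let $T_j\subseteq\mathbb Z^{k-j}$ be the set of integer solutions of the inequalities involving only $t_{j+1},\dots,t_k$. The system is* solved *if $T_0$ is finite and non-empty and, for $1\le j<k$, every point of $T_j$ extends to a point of $T_{j-1}$. Its* solution set *is $PT_0+q$.*

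These are the consistency and extensibility conditions of [10, Definition 2]. The index range printed there omits $j=1$. That case is required in the introduction of [10] and supplied by its Proposition 2, so we include it.

**Definition 2.** *A subset of $\mathbb Z^k$ is* lattice-convex *if it consists of all the integer points of a convex set. Let $p_j$ delete the first $j$ coordinates. A* cell *of a lattice $\Lambda$ is a set*

$$S=\{q+t_1b_1+\dots+t_kb_k : t\in T\},$$

*where $k\ge0$, $q\in\Lambda$, the vectors $b_1,\dots,b_k\in\Lambda$ are linearly independent, and $T\subseteq\mathbb Z^k$ is a finite non-empty set such that $p_j(T)$ is lattice-convex for $0\le j\le k$. The cell is* primitive *if the $b_i$ generate all the points of $\Lambda$ in their span.*

The parametrizations used in [10] are primitive. Non-primitive cells also allow congruence conditions. We prove the lower bound for all cells and the upper bounds with primitive ones.

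**Lemma 1.** *The solution sets of solved systems are exactly the cells of $\mathbb Z^d$.*

*Proof.* For a solved system we have $p_j(T_0)=T_j$, which is lattice-convex. Conversely, given $T$, take the conjunction of integer descriptions of the polytopes $\operatorname{conv}p_j(T)$, for $0\le j<k$. All these inequalities hold on $T$, so $T_j=p_j(T)$ and the system is solved. □

In the system just built, each $t_j$ is the leading variable of both an upper and a lower bound. Sorting the rows by leading variable thus gives the block form of [10, Definition 2], with blocks of width one.

**Notation 1.** *For $u\neq0$, let $\pi_u$ be the orthogonal projection onto $u^\perp$. The* dark shadow *of a compact convex set $K$ along $u$ is*

$$\operatorname{Dark}_u(K)=\pi_u\big(K\cap(K-u)\big).$$

This convex set consists of the points above which $K$ has a chord of length at least $\|u\|$. It is Pugh's dark shadow without the small gain due to the integrality of the coefficients.

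**Lemma 2.** *Let $u$ be a primitive vector of $\Lambda$, and let $F\subseteq\operatorname{Dark}_u(K)$ be a primitive cell of $\pi_u\Lambda$. Then its* lift *$\{x\in K\cap\Lambda:\pi_ux\in F\}$ is a primitive cell of $\Lambda$.*

*Proof.* Choose preimages in $\Lambda$ of the base point and basis vectors of $F$, and put $u$ first in the basis. In these coordinates, the lift is lattice-convex, since $K$ is convex and $F$ is lattice-convex. Its first projection is all of $F$, since a closed interval of length one contains an integer. Its other projections are those of $F$. □

## 3 Lattices and Convex Bodies

We collect here the known results on which we rely. Those without another reference can be found in the books [1, 5].

**Notation 2.** *All spaces have dimension at most $d$, and $c$ denotes positive absolute constants. We write*

$$f\lesssim g\quad\text{for}\quad f\le(\log8d)^{cd}\,g.$$

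*In particular, $e^{cd}\lesssim1$. The Euclidean unit ball is $B$, and "symmetric" means symmetric about the origin. The least number of translates of $Y$ covering $X$ is $N(X,Y)$. A* lattice subspace *is a subspace spanned by lattice vectors. Volumes are taken in the relevant subspace; in dimension zero, volumes and determinants equal $1$.*

We denote by $\Lambda^*$ the dual of $\Lambda$, by $\lambda_i(\Lambda)$ its successive minima, and by $\mu(\Lambda,K)$ the least $\mu$ such that $\Lambda+\mu K$ is the whole space. Below, $\Lambda$ has full rank in a space of dimension $n$, and $C$ is a symmetric convex body in that space.

**Coverings and volumes.**

- **(G1)** A compact set $X$ is covered by at most $\operatorname{vol}(X+\frac12C)/\operatorname{vol}(\frac12C)$ translates of $C$ centered in $X$.
- **(G2)** (V. Milman.) Some symmetric ellipsoid $E$ satisfies $N(C,E)\le e^{cn}$ and $N(E,C)\le e^{cn}$.
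- **(G3)** [16] A convex body $K$ with centroid $0$ satisfies $\operatorname{vol}(K\cap-K)\ge2^{-n}\operatorname{vol}K$.

**Lattices.**

- **(G4)** (J. van der Corput.) We have $|C\cap\Lambda|\ge2^{-n}\operatorname{vol}(C)/\det\Lambda$.
- **(G5)** We have $\lambda_n(\Lambda)\lambda_1(\Lambda^*)\le n$ and $\mu(\Lambda,B)\lambda_1(\Lambda^*)\le n/2$ [2]. A Korkin–Zolotarev (KZ) basis satisfies $\|b_i\|\le\sqrt n\,\lambda_n(\Lambda)$ and $\prod_i\|b_i\|\le n^{cn}\det\Lambda$ [13].
- **(G6)** (Reverse Minkowski theorem [18].) Put $\rho_s(X)=\sum_{x\in X}e^{-\pi\|x\|^2/s^2}$. There is $\tau=c\log 2d\ge1$ such that $\rho_{1/\tau}(\Lambda)\le3/2$ whenever all sublattices of $\Lambda$ have determinant at least $1$.
- **(G7)** ([20, Proposition 3], based on [23].) For every large $d$, some lattice of determinant $1$ in $\mathbb R^d$ has the property that each sublattice of rank $j$ has determinant at least $(d/c)^{j(d-j)/(2d)}$.
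- **(G8)** [19, Theorem 3] For every convex body $K$, there is an orthogonal projection $\pi$ of some rank $k\ge1$, whose kernel is a lattice subspace, such that $\mu(\Lambda,K)^k\operatorname{vol}(\pi K)\le(c\log^32n)^k\det(\pi\Lambda)$.

**Gaussian measure.** Let $g$ be a standard Gaussian vector, $\gamma$ its law, and $\Phi$ the one-dimensional distribution function. Put $\omega(C)=\mathbb E\max_{x\in C}g^Tx$, and let $\|\cdot\|_C$ be the norm with unit ball $C$.

- **(G9)** (T. Figiel, N. Tomczak-Jaegermann, D. Lewis, G. Pisier.) Some inner product satisfies $\mathbb E\|g\|_C\cdot\omega(C)\le cn\log2n$.
- **(G10)** We have $\Pr(\|g\|_C>\lambda\,\mathbb E\|g\|_C)\le2e^{-\lambda^2/c}$ for $\lambda>0$, and Urysohn's inequality $\operatorname{vol}(C)^{1/n}\le c\,\omega(C)/n$.
- **(G11)** [6] On convex sets of positive measure, $X\mapsto\Phi^{-1}(\gamma(X))$ is concave with respect to Minkowski combinations.

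## 4 The Lower Bound

In Sect. 4.1, we reduce the counting of points to volume estimates. In Sect. 4.2, we show that a large cell forces the lattice to have dense sublattices of many ranks. Sect. 4.3 constructs the simplex.

### 4.1 Counting Lattice Points

**Lemma 3.**

(i) *For a lattice $\Gamma$ and a symmetric compact convex set $C$, every set $X$ satisfies $|X\cap\Gamma|\le2^dN(X,C)\,|C\cap\Gamma|$.*

(ii) *Every cell $S$ has a point $z$ such that $|S\cap(2z-S)|\ge2^{-d}|S|$.*

*Proof.* If two points $x,y\in\Gamma$ of a translate of $C$ are congruent modulo $2\Gamma$, then $(x-y)/2\in C\cap\Gamma$. So each of the at most $2^d$ classes has at most $|C\cap\Gamma|$ points in that translate, which gives (i).

For (ii), at least $2^{-d}|T|^2$ ordered pairs of points of $T$ are congruent modulo $2$. Their midpoints belong to $T$, by lattice-convexity. Some point of $T$ is therefore the midpoint of at least $2^{-d}|T|$ ordered pairs. □

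The next lemma is a standard consequence of (G6).

**Lemma 4.** *Let $\Gamma$ be a lattice and $E$ a symmetric ellipsoid with the same span. For a lattice subspace $U$, put*

$$\nu(U)=\frac{\operatorname{vol}(E\cap U)}{\det(\Gamma\cap U)}.$$

*Then $|E\cap\Gamma|\lesssim\nu(W)$ holds for some lattice subspace $W$.*

*Proof.* The statement is invariant under linear isomorphisms, so we assume $E=\sqrt d\,B$. Choose $W$, possibly zero, minimizing $\det(\Gamma\cap W)$. Let $\Gamma_1=\Gamma\cap W$, and let $\Gamma_2$ be the projection of $\Gamma$ onto $W^\perp$.

A primitive sublattice of $\Gamma_2$ (resp. of $\Gamma_1^*$) has determinant $\det(\Gamma\cap U)/\det\Gamma_1\ge1$, for some lattice subspace $U\supseteq W$ (resp. $U\subseteq W$). Thus (G6) applies to both lattices. For $z\in W$, Poisson summation gives

$$\rho_{1/\tau}(\Gamma_1+z)\le\rho_\tau(\Gamma_1+z)\le\frac{\tau^{\dim W}}{\det\Gamma_1}\,\rho_{1/\tau}(\Gamma_1^*)\le\frac{3\tau^d}{2\det\Gamma_1}.$$

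Summing over the fibers above $\Gamma_2$, we get $\rho_{1/\tau}(\Gamma)\le\frac94\tau^d/\det\Gamma_1$. By Lemma 3 (i) and (G1),

$$|E\cap\Gamma|\lesssim|\tau^{-1}E\cap\Gamma|\le e^{\pi d}\rho_{1/\tau}(\Gamma)\lesssim1/\det\Gamma_1.$$

Finally, $E\cap W$ contains a unit cube, so $1/\det\Gamma_1\le\nu(W)$. □

### 4.2 The Size of a Cell

In this subsection, we fix $\kappa>0$ and let the constants in $\lesssim$ depend on $\kappa$.

**Proposition 1.** *Let $\Lambda\subseteq\mathbb R^d$ be a lattice of full rank and $K$ a convex body with $N(K,rB)\le e^{\kappa d}$. Define*

$$\beta_j=\max_U\frac{\operatorname{vol}(rB\cap U)}{\det(\Lambda\cap U)},$$

*where $U$ ranges over the lattice subspaces of dimension $j$. For every cell $S\subseteq K$, there is $w\in\{0,\dots,d\}$ such that*

$$|S|\lesssim\beta_w\qquad\text{and}\qquad\beta_j\gtrsim1\ \text{ for all }0\le j\le w.$$

*Proof.* Translating $S$ and $K$ by the point given by Lemma 3 (ii), we assume that $0\in S$ and $|S\cap-S|\ge2^{-d}|S|$. Let $\Gamma\subseteq\Lambda$ be generated by the vectors $b_1,\dots,b_k$ of $S$, and put $C=\operatorname{conv}(S\cap-S)$. If $C=\{0\}$, take $w=0$.

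Otherwise, apply (G2) to $C$ within its span. Then apply Lemma 4 to the resulting ellipsoid $E$ and to $\Gamma\cap\operatorname{span}C$. With Lemma 3 (i), we obtain

$$|S|\lesssim|C\cap\Gamma|\lesssim|E\cap\Gamma|\lesssim\nu(W).\tag{1}$$

Let $w=\dim W$ and $0\le j\le w$. Put $V_i=\operatorname{span}(b_1,\dots,b_i)$. The dimension of $W\cap V_i$ grows from $0$ to $w$ in steps of at most one. We can thus choose $i$ such that the lattice subspace $U=W\cap V_i$ has dimension $j$.

Let $\pi$ be the orthogonal projection with kernel $V_i$. Since $p_i(T)$ is lattice-convex, we have $\pi C\cap\pi\Gamma\subseteq\pi S$. As $N(\pi E,\pi C)\le N(E,C)$, Lemma 3 (i) yields

$$|S|\ge|\pi C\cap\pi\Gamma|\gtrsim|\pi E\cap\pi\Gamma|\ge|\pi(E\cap W)\cap\pi(\Gamma\cap W)|.\tag{2}$$

The restriction of $\pi$ to $W$ has kernel $U$. So the last number is unchanged if we replace $\pi$ by the orthogonal projection $\sigma$ with kernel $U$. Among parallel sections of an ellipsoid, the central one is largest. Hence

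$$\operatorname{vol}\sigma(E\cap W)\ge\frac{\operatorname{vol}(E\cap W)}{\operatorname{vol}(E\cap U)},\qquad\text{while}\qquad\det\sigma(\Gamma\cap W)=\frac{\det(\Gamma\cap W)}{\det(\Gamma\cap U)}.$$

Now (2) and (G4) give $|S|\gtrsim\nu(W)/\nu(U)$. Comparing with (1), we deduce $\nu(U)\gtrsim1$.

It remains to compare $\nu(U)$ with $\beta_j$. Since $C\subseteq K$, we have $N(E,rB)\le N(E,C)N(K,rB)\lesssim1$. A translate of $rB$ meets $U$ in a ball of radius at most $r$, so $\operatorname{vol}(E\cap U)\lesssim\operatorname{vol}(rB\cap U)$. Moreover, $\det(\Gamma\cap U)\ge\det(\Lambda\cap U)$. Thus $\nu(U)\lesssim\beta_j$, which proves the second claim. For $j=w$ we have $U=W$, and (1) gives the first. □

**Proposition 2.** *Put $\varepsilon_d=\sqrt{\log\log d/\log d}$. There is $c_1>0$, depending only on $\kappa$, such that the following holds for all large $d$. Let $\Lambda$ be as in (G7), and let*

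$$h=\lceil c_1\varepsilon_d\,d\rceil,\qquad R=d^{1/2-h/d}.$$

*If a convex body $K$ satisfies $N(K,R\sqrt d\,B)\le e^{\kappa d}$, then every cell $S\subseteq K$ of $\Lambda$ satisfies $|S|\lesssim1$.*

*Proof.* We apply Proposition 1 with $r=R\sqrt d$. For $j\ge1$, a $j$-dimensional ball of this radius has volume at most $(2\pi ed/j)^{j/2}R^j$. This is $\lesssim R^j$, since $(d/j)^j\le e^d$. By (G7),

$$\beta_j\lesssim R^j\,d^{-j(d-j)/(2d)}=d^{-j(2h-j)/(2d)}.$$

Consequently, $\beta_j\lesssim1$ for $j\le h$, and

$$\beta_h\lesssim d^{-h^2/(2d)}\le(\log d)^{-c_1^2d/2}.$$

None of the implied constants depends on $c_1$. Choose $c_1$ large enough that the last estimate contradicts $\beta_h\gtrsim1$, and $d$ large enough that $h<d/4$. Then $w<h$, and $|S|\lesssim\beta_w\lesssim1$. □

### 4.3 A Simplex with Small Coefficients

**Theorem 1.** *For every large $d$, there is a simplex in $\mathbb R^d$, given by $d+1$ inequalities with integer coefficients of absolute value at most $2d^4$, such that:*

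(i) *it has at least $d^{(1/2-O(\varepsilon_d))d}$ integer points;*

(ii) *every cell contained in it has at most $(\log d)^{O(d)}$ points.*

*Consequently, writing its integer points as a union of solution sets requires at least $d^{(1/2-O(\varepsilon_d))d}$ solved systems.*

*Proof.* Take $\Lambda$ and $R$ from Proposition 2, with $e^\kappa=4$. The simplex

$$\Delta=\{y\in\mathbb R^d: y\ge0,\ y_1+\dots+y_d\le Rd\}$$

has volume $(Rd)^d/d!\ge R^d$. It is covered by the cubes $R(\alpha+[0,1]^d)$ with $\alpha\in\mathbb Z_{\ge0}^d$ and $\sum_i\alpha_i\le d$. There are $\binom{2d}d\le4^d$ of them, and each lies in a ball of radius $R\sqrt d/2$.

We now move the facet normals into $\Lambda^*$. The cases $j=1$ and $j=d-1$ of (G7) give $\lambda_1(\Lambda)\ge1$ and $\lambda_1(\Lambda^*)\ge1$. By (G5), both lattices have Euclidean covering radius at most $d/2$, and $\Lambda$ has a basis with $\|b_j\|\le d^{3/2}$.

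Choose $a_i\in\Lambda^*$ with $\|a_i-d^2e_i\|\le d/2$, where $e_1,\dots,e_d$ are the unit vectors. The matrix $G$ with rows $a_i^T/d^2$ satisfies $\|G-I\|\le1/2$ in operator norm. So, for every $z$, the simplex $K=z+G^{-1}\Delta$ satisfies

$$\operatorname{vol}K\ge(2R/3)^d,\qquad N(K,R\sqrt d\,B)\le4^d.$$

As $z$ ranges over the Voronoi region of $\Lambda$, the average of $|K\cap\Lambda|$ is $\operatorname{vol}K$. We can thus fix $z$ with $\|z\|\le d/2$ and $|K\cap\Lambda|\ge(2R/3)^d$. This gives (i) for the pair $(K,\Lambda)$, and Proposition 2 gives (ii).

With $a_0=a_1+\dots+a_d$, the simplex $K$ is defined by

$$-a_i^Ty\le-a_i^Tz\quad(1\le i\le d),\qquad a_0^Ty\le a_0^Tz+Rd^3.$$

We have $\|a_i\|\le2d^{5/2}$ for $0\le i\le d$. Substituting $y=\sum_jx_jb_j$ identifies $\Lambda$ with $\mathbb Z^d$. The coefficients $a_i^Tb_j$ are integers of absolute value at most $2d^4$, and the right-hand sides have absolute value at most $2d^{7/2}$. Rounding the latter down yields a simplex with the same integer points and the required description. □

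*Remark 1.* Every convex body has an affine image satisfying (i) and (ii). Indeed, put its centroid at $0$, and map the ellipsoid that (G2) associates with $K\cap-K$ onto $R\sqrt d\,B$. By (G1)–(G3), we get $N(K,R\sqrt d\,B)\le e^{cd}$ and $\operatorname{vol}K\gtrsim R^d$. Proposition 2 and the averaging argument then apply.

## 5 The Upper Bound

We first cover lattice points by cells that may extend beyond the body (Sect. 5.1 and 5.2). In Sect. 5.3, one more dark shadow turns such covers into an exact one.

### 5.1 The Gaussian Measure of a Dark Shadow

The following lemma is a variant of the key step of Banaszczyk [3], from which the use of Ehrhard's inequality is also borrowed.

**Lemma 5.** *Let $Q\subseteq\mathbb R^n$ be a convex body with $\gamma(Q)\ge1/2$, and let $0<\|u\|\le1/2$. Then $\gamma(\operatorname{Dark}_u(Q))\ge\gamma(Q)$, the first measure being taken in $u^\perp$.*

*Proof.* For $s\ge0$, let $A_s\subseteq\pi_uQ$ consist of the points above which $Q$ has a chord of length at least $2s$. Since $A_{1/4}\subseteq\operatorname{Dark}_u(Q)$, it suffices to bound $\gamma(A_{1/4})$.

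Let $\xi$ be a standard normal variable. Among intervals of given length, the centered one has the largest Gaussian measure, so

$$\gamma(Q)\le\mathbb E\,\gamma(A_{|\xi|}).$$

As $\Pr(|\xi|<1/2)<0.4$, this implies $\gamma(A_{1/2})>0$, which settles the case $n=1$.

Assume $n\ge2$. Convexity of $Q$ gives $\lambda A_s+(1-\lambda)A_{s'}\subseteq A_{\lambda s+(1-\lambda)s'}$ for $0\le\lambda\le1$. By (G11), the non-increasing function $\phi(s)=\Phi^{-1}(\gamma(A_s))$ is concave where it is finite, and it is finite on $[0,1/2]$. Put $\phi_0=\phi(1/4)$. A supporting line at $1/4$ provides $a\ge0$ such that

$$\gamma(Q)\le\mathbb E\,\Phi\big(\phi_0-a(|\xi|-\tfrac14)\big).\tag{3}$$

For any $\theta\ge0$, we claim that

$$\mathbb E\,\Phi\big(\theta-a(|\xi|-\tfrac14)\big)\le\Phi(\theta).\tag{4}$$

Indeed, $\delta=\Phi(\theta)-\Phi(\theta-a/4)$ is at least $\Phi(\theta+a/4)-\Phi(\theta)$. The integrand is thus at most $\Phi(\theta)+\delta$ everywhere. It is at most $\Phi(\theta)-\delta$ when $|\xi|\ge1/2$, an event of probability above $1/2$. This proves (4).

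If $\phi_0<0$, then (3) and (4) with $\theta=0$ give $\gamma(Q)<1/2$, a contradiction. So (4) applies with $\theta=\phi_0$, and $\gamma(Q)\le\Phi(\phi_0)=\gamma(A_{1/4})$. □

### 5.2 Covering with a Margin

**Proposition 3.** *Let $\Lambda$ be a lattice of full rank, $D$ a symmetric convex body and $z$ a point, all in a space of dimension $n\le d$. Then $(z+D)\cap\Lambda$ is covered by $\lesssim d^{d/2}$ primitive cells contained in $z+2D$.*

*Proof.* The case $n=0$ is trivial. Cells do not depend on the inner product, so we use the one given by (G9) for $D$. We rescale it so that $\mathbb E\|g\|_D=(c\log(4n+4))^{-1/2}$, with $c$ as in (G10). Then $\omega(D+B)=O(n\log^{3/2}2n)$, and (G10) gives

$$\gamma(D)\ge1-\frac1{2(n+1)},\qquad\operatorname{vol}(D+B)\lesssim1.\tag{5}$$

Start from $\Lambda_0=\Lambda$ and $D_0=D$. As long as $\Lambda_{j-1}$ has a non-zero vector of length at most $1/2$, take a shortest one $u_j$ and put

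$$\Lambda_j=\pi_{u_j}\Lambda_{j-1},\qquad D_j=\operatorname{Dark}_{u_j}(D_{j-1}).$$

This process stops at some index $k\le n$. Let $\pi_j$ be the composition of the first $j$ projections. Each $D_j$ is symmetric, and Lemma 5 gives $\gamma(D_j)\ge\gamma(D)$ by induction. By (5) and the union bound, the symmetric convex body

$$C=\{x:\pi_jx\in D_j\text{ for }0\le j\le k\}\subseteq D$$

satisfies $\operatorname{vol}C\ge\gamma(C)\ge1/2$. By (G1), the set $z+D$ is covered by at most $2\cdot3^n\operatorname{vol}D\lesssim1$ translates $z'+C$ with $z'\in z+D$. These translates lie in $z+2D$.

Let $Y=\Lambda_k\cap\pi_k(z+D)$, and choose a preimage in $z+D$ for each point of $Y$. By the stopping rule, these preimages are at mutual distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint. Since $\operatorname{vol}B\ge n^{-n/2}$, we get

$$|Y|\le4^n\operatorname{vol}(D+B)/\operatorname{vol}B\lesssim d^{d/2}.$$

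For each chosen center $z'$ and each $y\in Y$, define

$$S(z',y)=\{x\in\Lambda\cap(z'+C):\pi_kx=y\}.$$

These $\lesssim d^{d/2}$ sets cover $(z+D)\cap\Lambda$. If $S(z',y)$ is not empty, then $y\in\pi_kz'+D_k$. In that case, $S(z',y)$ is obtained from the cell $\{y\}$ by successive lifts to the bodies $\pi_jz'+D_j$, for $j=k-1,\dots,0$. By Lemma 2, it is a primitive cell. □

### 5.3 Removing the Margin

As in the illumination problem of convex geometry, we assign to each small region of $K$ a direction pointing to the interior.

**Lemma 6.** *Let $K$ be a convex body, let $o,z\in K$, and let $D\subseteq K-o$. Let $u'$ be a non-zero lattice vector in $\frac12(o-z)+\frac18(K-o)$, and let $u$ be the primitive vector in its direction. Then*

$$\pi_u(z+\tfrac38D)\subseteq\operatorname{Dark}_u(K).$$

*Proof.* Translating $K$, $o$ and $z$ together, we assume $o=0$. For $x\in z+\frac38D$, we have

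$$x+u'\in\tfrac12K+\tfrac18K+\tfrac38K=K,\qquad x+2u'\in\tfrac14K+\tfrac38K\subseteq K.$$

So the chord above $\pi_ux$ has length at least $\|u'\|\ge\|u\|$. □

**Theorem 2.** *For every compact convex set $K\subseteq\mathbb R^d$, the set $K\cap\mathbb Z^d$ is a union, not necessarily disjoint, of at most $d^{d/2}(\log8d)^{O(d)}$ primitive cells.*

*Proof.* Put $\Theta_d=\sqrt d\,(\log8d)^{c_2}$, with $c_2$ a large absolute constant. We prove the bound $\Theta_d^d$ for all lattices $\Lambda$ of full rank, by induction on $d$. In dimension zero, at most one cell is needed. If $K$ has empty interior, we apply the induction hypothesis in the affine hull of $K\cap\Lambda$. Otherwise, let $\mu=\mu(\Lambda,K)$.

**Case 1: $\mu>1/20$.** We slice $K$ as in [19]. Take $\pi$ and $k$ from (G8). The body $\mu\,\pi K$ contains a measurable fundamental domain of $\pi\Lambda$. Its translates by the points of $\pi K\cap\pi\Lambda$ are disjoint and lie in $(1+\mu)\pi K$. Hence

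$$|\pi K\cap\pi\Lambda|\le(1+\mu)^k\frac{\operatorname{vol}(\pi K)}{\det(\pi\Lambda)}\le(21c\log^32d)^k\le\Theta_d^k.$$

By induction, the fiber above each of these points needs at most $\Theta_d^{d-k}$ cells. They are primitive in $\Lambda\cap\ker\pi$ up to translation, and thus primitive in $\Lambda$.

**Case 2: $\mu\le1/20$.** Let $o$ be the centroid of $K$, and put $D=(K-o)\cap(o-K)$. By (G1) and (G3), at most $34^d$ sets $z+\frac18D$ with $z\in K$ cover $K$.

Fix one such $z$. Since $\frac18K=\frac1{20}K+\frac3{40}K$ and $\frac3{40}>\frac1{20}$, every translate of $\frac18K$ contains two disjoint translates of $\frac1{20}K$. Each of these contains a lattice point. Therefore, a non-zero vector $u'$ as in Lemma 6 exists.

By Proposition 3, the points of $\pi_u\Lambda$ in $\pi_u(z+\frac18D)$ are covered by $\lesssim d^{d/2}$ primitive cells contained in $\pi_u(z+\frac14D)$. By Lemma 6, these cells lie in $\operatorname{Dark}_u(K)$. By Lemma 2, their lifts are primitive cells contained in $K$, and they cover $K\cap\Lambda\cap(z+\frac18D)$.

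Over all $z$, we obtain $\lesssim d^{d/2}$ cells. This case does not use the induction hypothesis, so the implied constant is independent of $c_2$. The total is thus at most $\Theta_d^d$ for $c_2$ large enough. □

## 6 The IntegerCover Procedure

Replacing the cells of Proposition 3 by boxes gives an algorithm, at the price of a larger constant in the exponent. Steps (S1) to (S3) follow H. W. Lenstra [14], and the boxes are those of the discrete John theorems [4, 22]. The input is a polytope $K\subseteq\mathbb R^d$, given by inequalities with integer coefficients.

To *recurse on a hyperplane*, we parametrize its integer points, if any, as $x=Pt+q$ using Hermite normal form (see [10, Sect. 3]). We then substitute into the input system, call IntegerCover, and compose the parametrizations.

**(S1)** If $K$ is empty or $d\le1$, solve directly. If $K$ has a non-trivial implicit equation, recurse on that hyperplane and stop.

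**(S2)** Compute a rational linear change of coordinates, taking $\mathbb Z^d$ to a lattice $\Lambda$, and a rational point $o$, such that $o+B\subseteq K\subseteq o+\varrho B$ for an integer $\varrho=d^{O(1)}$.

**(S3)** Compute a shortest non-zero $a\in\Lambda^*$. If $\|a\|\le8d^3$, recurse, in the input coordinates, on every hyperplane $a^Tx=\ell$ with $\ell\in\mathbb Z$ that meets $K$. Then stop.

**(S4)** For each point $z\in K$ of the grid $o+(16\varrho d)^{-1}\mathbb Z^d$, do the following.

- (a) Find a non-zero $u'\in\Lambda$ within distance $1/8$ of $(o-z)/2$. Let $u$ be the primitive vector in its direction.
- (b) Compute a KZ basis $b_2',\dots,b_d'$ of $\pi_u\Lambda$, with preimages $b_i\in\Lambda$. Put $n_i=\lfloor(8d\|b_i'\|)^{-1}\rfloor$ and $f_i=n_ib_i'$.
- (c) For each integer vector $(\alpha_2,\dots,\alpha_d)$ with $\|\sum_i\alpha_if_i-\pi_uz\|\le1/4$, output

$$x=t_1u+\sum_{i\ge2}t_ib_i,\qquad\alpha_in_i\le t_i\le(\alpha_i+1)n_i-1\quad(2\le i\le d),$$

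together with the inequalities of $K$ written in the variables $t$. Here $x$ is expressed in the input coordinates.

**Theorem 3.** *Let $K\subseteq\mathbb R^d$, $d\ge2$, be a polytope given by $m$ inequalities with integer coefficients of absolute value at most $L$. Then* IntegerCover *returns at most $d^{O(d)}$ solved systems, each with at most $m+2d$ inequalities, whose possibly overlapping solution sets have union $K\cap\mathbb Z^d$. It runs within $d^{O(d)}(m\log2L)^{O(1)}$ bit operations.*

*Proof.* For correctness, only (S4) needs an argument. If this step is reached, (G5) gives $\lambda_d(\Lambda)<1/(8d^2)$. Since $\lambda_{d-1}(\pi_u\Lambda)\le\lambda_d(\Lambda)$, the vectors of KZ bases of both $\Lambda$ and $\pi_u\Lambda$ are shorter than $1/(8d)$.

Rounding coordinates in a KZ basis of $\Lambda$ gives a lattice vector within $1/16$ of $(o-z)/2$. If it is zero, we replace it by a basis vector. This implements (a). In (b), we have $n_i\ge1$ and

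$$1/(16d)\le\|f_i\|\le1/(8d).\tag{6}$$

As $\alpha$ ranges over $\mathbb Z^{d-1}$, the boxes of (c) partition $\pi_u\Lambda$, and each lies within $1/8$ of its corner $\sum_i\alpha_if_i$. The selected boxes therefore cover the points of $\pi_u\Lambda$ in $\pi_u(z+\frac18B)$, and they lie in $\pi_u(z+\frac38B)$. By Lemma 6 with $D=B$, each of their points extends to a point of $K\cap\Lambda$. Hence the output systems are solved, and they cover $K\cap\Lambda\cap(z+\frac18B)$.

These balls cover $K$. Indeed, for $x\in K$, the ball of radius $1/(16\varrho)$ around $x+(o-x)/(16\varrho)$ lies in $K$, is within $1/8$ of $x$, and contains a grid point.

We turn to the cost. Steps (S1) and (S2) take polynomial time [9]. Shortest vectors and KZ bases take $d^{O(d)}$ times a polynomial in the input size [12]. The grid points are found by scanning $d^{O(d)}$ candidates in a cube. By (G5) and (6), the Gram–Schmidt vectors $f_i^*$ satisfy $\|f_i^*\|\le1$ and $\prod_i\|f_i^*\|\ge d^{-O(d)}$. Choosing $\alpha_d,\dots,\alpha_2$ in turn therefore visits at most $d\prod_i(1+1/\|f_i^*\|)=d^{O(d)}$ partial vectors.

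Step (S3) makes at most $16\varrho d^3+1$ recursive calls, so the recursion tree has $d^{O(d)}$ nodes. Let $\varphi$ bound the bit size of the input coefficients at a node. In the input coordinates, a full-dimensional $K$ contains a ball of radius $2^{-d^{O(1)}\varphi}$ and lies in $2^{d^{O(1)}\varphi}B$. In (S3), the width of $K$ along the integer vector representing $a$ is $d^{O(1)}$. So that vector and $\ell$ have bit size $d^{O(1)}\varphi$. In (S1), the equation is one of the input rows.

In both cases, the parametrization and the new system have coefficients of bit size $d^{O(1)}\varphi$. The depth is at most $d$, so all input coefficients in the tree have bit size $d^{O(d)}\log2L$. The estimate follows. □

By Theorem 1, the factor $d^{O(d)}$ is optimal up to the constant in the exponent, both for the number of systems and for the running time.
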